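# Sufficient and Necessary Derivative Conditions for Stable Lipschitzian Error Bounds of Definable Mappings, with Applications to Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local Lipschitzian error bound is called stable if it holds, with a common constant, at all nearby solutions of all systems obtained by small perturbations of the right-hand side. We characterize this property by first derivatives for every set-valued mapping between Euclidean spaces whose graph is locally closed and definable in an o-minimal structure, e.g. semialgebraic. Solutions need not be isolated, and the conditions do not refer to the solution set. A stable error bound holds if and only if the graphical derivatives at nearby points satisfy error bounds with a common constant. Equivalently, the abnormal multipliers, which Mordukhovich's criterion excludes altogether, persist at nearby points. For closed definable sets, it follows that subtransversality with a common constant for all small translations implies local linear convergence of alternating projections. For constraint systems with merely continuously differentiable data, the characterization is proved when the constraint set is a finite union of polyhedra, or is convex and definable. In particular, RCPLD is necessary and sufficient for a stable error bound for smooth equations and inequalities. Exact constant rank conditions are also obtained for semidefinite constraints and for usual complementarity systems.

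**KEYWORDS**
Lipschitzian error bound; Metric subregularity; Subtransversality; Normal qualification condition; Constant rank; O-minimal structure; Complementarity system

**AMS CLASSIFICATION**
49J52; 49J53; 90C31; 90C33

## 1. Introduction

Let $\Sigma:\mathbb R^n\rightrightarrows\mathbb R^m$ be a set-valued mapping with graph $G$. For $\bar z=(\bar x,\bar y)\in G$, we denote by $\operatorname{subreg}\Sigma(\bar z)$ the infimum of all $c>0$ for which there is $\varepsilon>0$ with

$$\operatorname{dist}[x,\Sigma^{-1}(\bar y)]\le c\cdot\operatorname{dist}[\bar y,\Sigma(x)]\quad\forall x\in\bar x+\varepsilon\mathbb B.$$

Here, norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\inf\varnothing=+\infty$. We say that $\Sigma$ has a *stable error bound* at $z^*\in G$ if $\operatorname{subreg}\Sigma$ is bounded on a neighborhood of $z^*$ in $G$. The radius $\varepsilon$ may depend on $\bar z$. In [2], this property is called metric subregularity *around* $z^*$.

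Fischer, Izmailov and Jelitte [1] relate Lipschitzian error bounds for constrained equations and complementarity systems to subtransversality and metric subregularity. They discuss three kinds of sufficient conditions: polyhedrality [3,4], Mordukhovich's normal qualification condition [5], and the relaxed constant positive linear dependence condition (RCPLD) [6] in its piecewise form [7]. They leave open whether the second implies the third. None of these conditions requires knowledge of the solution set, and all of them yield stable error bounds. This suggests looking for the exact condition behind all three.

Derivative criteria are well known for metric regularity and for strong metric subregularity [2,5,8]. The first of these properties excludes abnormal multipliers, and the second excludes nonisolated solutions. Metric subregularity itself cannot be read off from the derivative at one point, as the functions $x^2$ and $0$ show. The exact conditions we are aware of involve further information, such as tangents or normals to the solution set [9–12], or slopes of the residual [13]. We refer to [14] for sufficient conditions of first and second order.

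Our main result (Theorem 2.5) gives derivative criteria for stable error bounds whenever $G$ is locally closed and definable. The primal criterion says that the error bound holds with constant $c$ throughout an open part of the graph if and only if it does so for all linearizations there. The dual criterion admits abnormal multipliers, but requires them to persist at nearby points.

Necessity follows from standard calculus, so the new part is sufficiency. It rests on the fact that a small residual is almost orthogonal to the abnormal multipliers at the point where it is attained (Lemma 2.2). The proof of this fact combines the projection formula for stratified sets [15] with a curve argument of the kind used in [16] to prove semismoothness. Our criteria are sufficient, but not necessary, for an error bound at a single point.

Section 2 contains the main result and two consequences for definable mappings. Section 3 deals with constraint systems and subtransversality. There, definability of the smooth mapping is removed for two classes of constraint sets. In Section 4, we turn to complementarity systems and answer the question from [1].

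## 2. Derivative Conditions for Stable Error Bounds

We write $T_G(z)$ for the tangent cone, $\widehat N_G(z)=T_G(z)^\circ$ for the regular normal cone, and $N_G(z)$ for the limiting normal cone, see [17].

*Definable* refers to a fixed o-minimal structure on the real field. Semialgebraic sets are always definable. There is also a structure containing the exponential function and the restrictions of all real analytic functions to compact boxes. We call a set *tame* near one of its points if its intersection with some closed ball around that point is closed and definable.

Sets described by first-order formulas in definable data are definable. Besides curve selection and definable choice, we use two facts from [18, Section 4].

- A definable curve on $(0,\delta)$ is continuously differentiable for small $t$ and, if bounded, has a limit as $t\searrow0$.
- A definable set has a finite partition into definable $C^1$ manifolds (strata) satisfying Whitney's condition (a). That is, if points of one stratum converge to a point $z$ of a stratum $M$, then every limit of their tangent spaces contains $T_M(z)$.

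For $z\in G$, we introduce the linear subspace

$$W(z):=\{w\in\mathbb R^m\mid (0,w)\in\operatorname{span}N_G(z)\}.$$

**Definition 2.1.** The *persistence condition* holds at $z^*\in G$ if, for all sequences $z^k\to z^*$ in $G$ and $(p^k,q^k)\in\widehat N_G(z^k)$,

$$(p^k,q^k)\to(0,q)\quad\Longrightarrow\quad\operatorname{dist}[q,W(z^k)]\to0 .$$

The vectors $q$ that occur here are the *abnormal multipliers* at $z^*$, i.e. those with $(0,q)\in N_G(z^*)$. Mordukhovich's criterion requires all of them to vanish.

**Lemma 2.2.** *Let $G$ be definable and closed near each of its points. Then, for any $\bar y\in\mathbb R^m$ and $\theta\in[0,1)$, there is $\varepsilon>0$ such that*

$$\operatorname{dist}[y-\bar y,W(x,y)]>\theta\|y-\bar y\|$$

*holds for all $(x,y)\in G$ with $0<\|y-\bar y\|\le\varepsilon$.*

**Proof.** Fix a stratification of $G$ as above. A regular normal at a point is orthogonal to the stratum through that point. By Whitney's condition (a), this passes to limits. Hence, for every stratum $M$,

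$$\operatorname{span}N_G(z)\subset T_M(z)^\perp\quad\forall z\in M.\tag{1}$$

Let $Y$ be the set of all $y\ne\bar y$ for which there are $x,w$ with

$$(x,y)\in G,\qquad w\in W(x,y),\qquad\left\|\frac{y-\bar y}{\|y-\bar y\|}-w\right\|\le\theta.\tag{2}$$

The set $Y$ is definable, and if the assertion fails, then $\bar y\in\operatorname{cl}Y$. Curve selection and definable choice then yield definable curves $x(t),y(t),w(t)$ on $(0,\delta)$ that satisfy (2), with $y(t)\to\bar y$ as $t\searrow0$. No boundedness of $x(t)$ is needed.

After decreasing $\delta$, the curve $(x(t),y(t))$ is continuously differentiable and stays in one stratum. Since $y(\cdot)$ is not constant near $0$, we may also assume $\dot y(t)\ne0$. Put $e(t):=\dot y(t)/\|\dot y(t)\|$. From (1), we get $w(t)^\top e(t)=0$.

The curve $e(t)$ tends to a unit vector $e$. Since $e^\top\dot y(t)\ge\|\dot y(t)\|/2$ for small $t$, the length $\ell(t):=\int_0^t\|\dot y(s)\|\,ds$ is finite, and $y(t)-\bar y=\ell(t)(e+o(1))$. Therefore,

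$$1=\lim_{t\searrow0}\frac{(y(t)-\bar y)^\top e(t)}{\|y(t)-\bar y\|}=\lim_{t\searrow0}\left(\frac{y(t)-\bar y}{\|y(t)-\bar y\|}-w(t)\right)^{\!\top}e(t)\le\theta,$$

a contradiction. □

The next lemma is a smooth version of the usual variational argument for error bounds, cf. [13]. It needs no definability.

**Lemma 2.3.** *Let $(x^0,y^0)\in G$, $\bar y\in\mathbb R^m$, $\kappa>0$, and $\rho:=\|y^0-\bar y\|$ satisfy*

$$\operatorname{dist}[x^0,\Sigma^{-1}(\bar y)]>\kappa\rho.\tag{3}$$

*Suppose that $G\cap Q$ is closed, where $Q:=(x^0+2\kappa\rho\mathbb B)\times(\bar y+2\rho\mathbb B)$. Then, there are $(x,y)\in G\cap Q$ and $p\in\mathbb R^n$ with*

$$y\ne\bar y,\qquad\|p\|\le\frac1\kappa,\qquad\left(p,-\frac{y-\bar y}{\|y-\bar y\|}\right)\in\widehat N_G(x,y).\tag{4}$$

*In particular, if $G$ is closed near $\bar z=(\bar x,\bar y)\in G$ and $\operatorname{subreg}\Sigma(\bar z)>\kappa$, then (4) holds at points $(x,y)\in G$ arbitrarily close to $\bar z$.*

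**Proof.** By (3), we have $\rho>0$. Choose $\delta\in(0,\kappa\rho)$ with $\kappa\rho+\delta<\operatorname{dist}[x^0,\Sigma^{-1}(\bar y)]$, and put $\varphi(x):=(\|x-x^0\|^2+\delta^2)^{1/2}-\delta$. Let $(x,y)$ minimize $\varphi(x)+\kappa\|y-\bar y\|$ over $G\cap Q$. The minimal value is at most $\kappa\rho$, so that

$$\|y-\bar y\|\le\rho,\qquad\|x-x^0\|\le\kappa\rho+\delta.$$

Thus, $(x,y)$ is interior to $Q$. Moreover, $x\notin\Sigma^{-1}(\bar y)$, which gives $y\ne\bar y$. The objective is therefore differentiable at $(x,y)$, and its negative gradient is a regular normal to $G$. This is (4) with $p=-\nabla\varphi(x)/\kappa$.

If $\operatorname{subreg}\Sigma(\bar z)>\kappa$, then (3) holds at points with $x^0$ arbitrarily close to $\bar x$. Because $\kappa\rho<\|x^0-\bar x\|$, the corresponding sets $Q$ shrink to $\bar z$. □

**Lemma 2.4.** *Let $O$ be an open set such that $G\cap O$ is definable and closed in $O$. Suppose that, for some $\kappa>0$ and $\theta\in[0,1)$, and for all $z\in G\cap O$,*

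$$(p,q)\in\widehat N_G(z),\quad\|q\|=1,\quad\|p\|\le1/\kappa\quad\Longrightarrow\quad\operatorname{dist}[q,W(z)]\le\theta.\tag{5}$$

*Then, $\operatorname{subreg}\Sigma\le\kappa$ holds on $G\cap O$.*

**Proof.** Suppose that $\operatorname{subreg}\Sigma(\bar x,\bar y)>\kappa$ at a point of $G\cap O$. Lemma 2.3 yields points $(x,y)\in G\cap O$ satisfying (4), with $y$ arbitrarily close to $\bar y$. By (5), we have $\operatorname{dist}[y-\bar y,W(x,y)]\le\theta\|y-\bar y\|$ at these points. This contradicts Lemma 2.2, applied to $G\cap O$. □

We can now prove the main result.

**Theorem 2.5.** *Let $c\ge0$, and let $O\subset\mathbb R^n\times\mathbb R^m$ be an open set such that $G\cap O$ is closed in $O$. Consider the following statements, each being required for all $z\in G\cap O$:*

*(a) $\operatorname{subreg}\Sigma(z)\le c$.*

*(b) With $D(z):=\{d\mid(d,0)\in T_G(z)\}$, it holds that*
$$\operatorname{dist}[d,D(z)]\le c\|e\|\quad\forall(d,e)\in T_G(z).$$

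*(c) For any $(p,q)\in\widehat N_G(z)$, there is $q'$ with $(p,q')\in N_G(z)$ and $\|q'\|\le c\|p\|$.*

*(d) For any $(p,q)\in\widehat N_G(z)$, it holds that $\operatorname{dist}[q,W(z)]\le c\|p\|$.*

*Then, the implications $(a)\Rightarrow(b)\Rightarrow(c)\Rightarrow(d)$ hold, and (d) implies the persistence condition at each point of $G\cap O$. If $G\cap O$ is definable, then (a)–(d) are equivalent.*

*Furthermore, if $G$ is tame near $z^*\in G$, then $\Sigma$ has a stable error bound at $z^*$ if and only if the persistence condition holds at $z^*$.*

**Proof.** $(a)\Rightarrow(b)$: Let $z=(x,y)$, $(d,e)\in T_G(z)$, and $c'>c$. Take $t_k\searrow0$ and $(d^k,e^k)\to(d,e)$ with $z+t_k(d^k,e^k)\in G$. For large $k$, there are $\hat d^k$ with $x+t_k\hat d^k\in\Sigma^{-1}(y)$ and $\|\hat d^k-d^k\|\le c'\|e^k\|$. Any accumulation point of $\{\hat d^k\}$ belongs to $D(z)$. Letting $c'\searrow c$ gives (b).

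$(b)\Rightarrow(c)$: Put $T:=T_G(z)$, and let $(p,q)\in T^\circ$. Since $p^\top d\le0$ on $D(z)$, we have

$$p^\top d\le\|p\|\operatorname{dist}[d,D(z)]\le c\|p\|\|e\|\quad\forall(d,e)\in T.$$

Hence, the origin minimizes the convex function $(d,e)\mapsto c\|p\|\|e\|-p^\top d$ over $T$. The optimality condition [17, Theorem 8.15] yields $(p,q')\in N_T(0)$ with $\|q'\|\le c\|p\|$. It remains to use the inclusion $N_T(0)\subset N_G(z)$ from [17, Proposition 6.27].

$(c)\Rightarrow(d)$: The vector $q-q'$ belongs to $W(z)$.

Under (d), any sequences as in Definition 2.1 satisfy $\operatorname{dist}[q,W(z^k)]\le\|q-q^k\|+c\|p^k\|$ for large $k$. This proves persistence.

$(d)\Rightarrow(a)$, if $G\cap O$ is definable: For any $\kappa>c$, condition (5) holds with $\theta=c/\kappa$, so Lemma 2.4 applies.

Finally, let $G$ be tame near $z^*$. Necessity of the persistence condition has just been shown. Conversely, this condition implies (5) with $\theta=1/2$ and some $\kappa>0$ for all $z\in G$ near $z^*$. Otherwise, there would be $z^k\to z^*$ and $(p^k,q^k)\in\widehat N_G(z^k)$ with $p^k\to0$, $\|q^k\|=1$, and $\operatorname{dist}[q^k,W(z^k)]>1/2$. A subsequence on which $q^k$ converges would then violate Definition 2.1. Lemma 2.4, applied with a small open ball $O$, completes the proof. □

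Some comments are in order. For a definable continuously differentiable mapping $F$, statement (b) says that the nonzero singular values of $F'(x)$ are bounded away from zero. The persistence condition says that $F'(x)$ has locally constant rank. Thus, $F(x):=(x_1,x_1x_2)$ has an error bound at the origin which is not stable.

The set $D(z)$ is the solution set of the linearized system. We do not assume that it is the tangent cone to the true solution set. This is a conclusion, and it can fail without definability.

**Example 2.6.** For $x\in\mathbb R$, let $F(x)$ be the measure of $(-\infty,x]\cap\bigcup_{k\ge1}[2^{-k},2^{-k}+4^{-k}]$. We have $F^{-1}(0)=\mathbb R_-$ and $0<F(x)\le4x^2/3$ for $x>0$. So there is no error bound at $0$, where the tangent cone to the graph is $\mathbb R\times\{0\}$. Near any other point, $F$ is piecewise affine with slopes $0$ and $1$. Hence, Theorem 2.5 (b) holds with $c=1$ on the entire graph. □

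Robinson's theorem [4] says that the inverse of a polyhedral mapping is upper Lipschitzian at every point, with a common constant. Since Lemma 2.2 is uniform in $x$, we can determine all closed definable mappings with this property. No compactness is needed. For the passage from local to semilocal constants under topological assumptions, see [19].

**Corollary 2.7.** *Let $G$ be closed and definable, and let $c\ge0$. Then, the following statements are equivalent:*

*(a) The estimate in Theorem 2.5 (b) holds for all $z\in G$.*

*(b) For any $\bar y\in\mathbb R^m$ and $\kappa>c$, there is $\varepsilon>0$ with*
$$\Sigma^{-1}(y)\subset\Sigma^{-1}(\bar y)+\kappa\|y-\bar y\|\mathbb B\quad\forall y\in\bar y+\varepsilon\mathbb B.$$

*In this case, the range of $\Sigma$ is closed.*

**Proof.** Statement (b) gives $\operatorname{subreg}\Sigma\le c$ on $G$, and hence (a). Conversely, (a) gives (5) on $G$ with $\theta=c/\kappa$. If (b) fails, then (3) holds at points $(x^0,y^0)\in G$ with arbitrarily small $\rho$. Lemma 2.3 and (5) then contradict Lemma 2.2. Closedness of the range is the case $\Sigma^{-1}(\bar y)=\varnothing$ of (b). □

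For residuals $F=I-R$ of nonexpansive mappings $R$, and more generally for cocoercive mappings, it is enough to inspect classical Jacobians.

**Corollary 2.8.** *Let $F:\mathbb R^n\to\mathbb R^n$ have a graph that is tame near $z^*=(x^*,F(x^*))$. Suppose that, for some $\gamma>0$,*

$$(F(x)-F(x'))^\top(x-x')\ge\gamma\|F(x)-F(x')\|^2\quad\forall x,x'\in\mathbb R^n.$$

*Then, $F$ has a stable error bound at $z^*$ if and only if there is $\tau>0$ such that $F'(x)$ has no singular value in $(0,\tau)$ at any point $x$ of differentiability near $x^*$.*

**Proof.** Necessity follows from Theorem 2.5 (b). For sufficiency, note that $F$ is Lipschitz continuous. Let $z=(x,F(x))$ be near $z^*$, and let $M$ be a limit of Jacobians $F'(x^j)$ with $x^j\to x$. Then, $M$ has no singular value in $(0,\tau)$. Furthermore, $\|I-2\gamma M^\top\|=\|I-2\gamma M\|\le1$, which means $q^\top Mq\ge\gamma\|M^\top q\|^2$ for all $q$. Passing to the limit in the regular normals $(-F'(x^j)^\top w,w)$ shows that $\ker M^\top\subset W(z)$.

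Now let $(p,q)\in\widehat N_G(z)$. Then, $p$ is a regular subgradient, and hence a Clarke subgradient, of $-q^\top F$ at $x$. By [20, Theorem 2.6.6], $-p$ is a convex combination of vectors $M^\top q$ with $M$ as above. For one of these matrices, we must have $\gamma\|M^\top q\|^2\le-p^\top q$. Thus,

$$\operatorname{dist}[q,W(z)]\le\tau^{-1}\|M^\top q\|\le\tau^{-1}\sqrt{\|p\|\|q\|/\gamma}.$$

This implies the persistence condition, and Theorem 2.5 applies. □

## 3. Stable Error Bounds for Smooth Constraint Systems

In this section, we consider the system

$$H(x)\in\Gamma\tag{6}$$

with a continuously differentiable mapping $H:\mathbb R^n\to\mathbb R^m$, a closed set $\Gamma\subset\mathbb R^m$, and a solution $x^*$. A constrained equation $F(x)=0$, $x\in\Omega$, corresponds to $H(x)=(F(x),x)$ and $\Gamma=\{0\}\times\Omega$. Put $\sigma^*:=H(x^*)$. We say that (6) has a stable error bound at $x^*$ if $\Sigma(x):=H(x)-\Gamma$ has one at $(x^*,0)$.

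The points of $G$ are $z=(x,H(x)-\sigma)$ with $\sigma\in\Gamma$. A change of coordinates gives

$$T_G(z)=\{(d,e)\mid H'(x)d-e\in T_\Gamma(\sigma)\},\qquad\widehat N_G(z)=\{(H'(x)^\top v,-v)\mid v\in\widehat N_\Gamma(\sigma)\},$$

and the same formula for limiting normals. Hence, $W(z)$ equals

$$W(x,\sigma):=\operatorname{span}N_\Gamma(\sigma)\cap\ker H'(x)^\top.$$

Some notation is needed for the case that $\Gamma$ is a finite union of convex polyhedra. Then, $\Gamma$ coincides with $\sigma+T_\Gamma(\sigma)$ near each $\sigma\in\Gamma$. Let $\mathcal T$ be the finite family of cones $T_\Gamma(\sigma)$ with $\sigma\in\Gamma$ sufficiently close to $\sigma^*$. Each of them occurs at points arbitrarily close to $\sigma^*$. For $T\in\mathcal T$, let $L_T$ be the largest linear subspace with $T+L_T=T$. Put $V_T:=L_T^\perp$, and let $\Pi_T$ be the orthogonal projector onto $V_T$. If $T=T_\Gamma(\sigma)$, then $T^\circ\subset N_\Gamma(\sigma)\subset V_T$.

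**Theorem 3.1.** *Consider the following statements:*

*(a) The system (6) has a stable error bound at $x^*$.*

*(b) There is $c>0$ such that, for all $(x,\sigma)\in\mathbb R^n\times\Gamma$ near $(x^*,\sigma^*)$,*
$$\operatorname{dist}[d,H'(x)^{-1}T_\Gamma(\sigma)]\le c\cdot\operatorname{dist}[H'(x)d,T_\Gamma(\sigma)]\quad\forall d\in\mathbb R^n.$$

*(c) Whenever $x^k\to x^*$, $\sigma^k\to\sigma^*$ in $\Gamma$, and $v^k\in\widehat N_\Gamma(\sigma^k)$ converge to some $v\in\ker H'(x^*)^\top$, it holds that $\operatorname{dist}[v,W(x^k,\sigma^k)]\to0$.*

*Then, the implications $(a)\Rightarrow(b)\Rightarrow(c)$ hold. The three statements are equivalent in each of the following cases:*

*(i) $\operatorname{gph}H$ is tame near $(x^*,\sigma^*)$, and $\Gamma$ is tame near $\sigma^*$.*

*(ii) $\Gamma$ is a finite union of convex polyhedra.*

*(iii) $\Gamma$ is convex, and tame near $\sigma^*$.*

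*In case (ii), they are further equivalent to:*

*(d) The matrix $\Pi_TH'(x)$ has constant rank near $x^*$ for each $T\in\mathcal T$ such that $\ker H'(x^*)^\top$ meets the interior of $T^\circ$ relative to $V_T$.*

**Proof.** Statement (c) is the persistence condition. So the first assertion and case (i) follow from Theorem 2.5.

*Case (ii),* $(c)\Rightarrow(d)$: Let $v\in\ker H'(x^*)^\top$ be interior to $T^\circ$ relative to $V_T$, and put $E(x):=V_T\cap\ker H'(x)^\top$. Take any $x^k\to x^*$, and choose $\sigma^k\to\sigma^*$ with $T_\Gamma(\sigma^k)=T$. Each $u\in E(x^*)$ close to $v$ belongs to $\widehat N_\Gamma(\sigma^k)$, so (c) gives $\operatorname{dist}[u,E(x^k)]\to0$. Since these vectors $u$ span $E(x^*)$, we get $\dim E(x^k)\ge\dim E(x^*)$ for large $k$. Thus, the rank of $\Pi_TH'(x)$ near $x^*$ does not exceed its value at $x^*$. By lower semicontinuity, it is constant.

*Case (ii),* $(d)\Rightarrow(a)$: Suppose that there are $(\bar x^k,\bar y^k)\to(x^*,0)$ in $G$ with $\operatorname{subreg}\Sigma(\bar x^k,\bar y^k)>k$. Put $\bar\sigma^k:=H(\bar x^k)-\bar y^k$. Lemma 2.3 provides points $(x^k,y^k)\in G$ within distance $1/k$ of $(\bar x^k,\bar y^k)$ such that, with $\sigma^k:=H(x^k)-y^k$,

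$$v^k:=\frac{y^k-\bar y^k}{\|y^k-\bar y^k\|}\in\widehat N_\Gamma(\sigma^k),\qquad\|H'(x^k)^\top v^k\|\le1/k.$$

We can choose them so that $\sigma^k$ lies in an open ball around $\bar\sigma^k$ on which $\Gamma$ coincides with $\bar\sigma^k+T_\Gamma(\bar\sigma^k)$. The tangent cone to a cone at a point is invariant under translations along that point. Hence, along a subsequence, there are $T_0\in\mathcal T$ and a unit vector $v$ with

$$T_\Gamma(\sigma^k)=T_0,\qquad\sigma^k-\bar\sigma^k\in L_{T_0},\qquad v^k\to v\in T_0^\circ\cap\ker H'(x^*)^\top.$$

Among all $T\in\mathcal T$ with $v\in T^\circ$ and $L_T\supset L_{T_0}$, choose one for which $\dim L_T$ is maximal. We claim that $v^\top\tau<0$ for all nonzero $\tau\in T\cap V_T$. Indeed, suppose $v^\top\tau=0$, and let $T'$ be the tangent cone to $T$ at $\tau$. Then, $T'\in\mathcal T$, $v\in(T')^\circ$, and $L_{T'}\supset L_T+\mathbb R\tau$, contrary to maximality. Because $T=(T\cap V_T)+L_T$, the claim and compactness of the unit sphere show that $v$ is interior to $T^\circ$ relative to $V_T$.

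By (d) and the rank theorem, $\Pi_TH$ maps a neighborhood of $x^*$ into a $C^1$ submanifold of $V_T$. Its tangent space at $\Pi_T\sigma^*$ is $\operatorname{im}\Pi_TH'(x^*)$, which is orthogonal to $v$. Consequently,

$$v^\top\Pi_T\big(H(x^k)-H(\bar x^k)\big)=o\big(\|\Pi_T(H(x^k)-H(\bar x^k))\|\big).$$

Since $\sigma^k-\bar\sigma^k\in L_T$, we have $\Pi_T(H(x^k)-H(\bar x^k))=\Pi_T(y^k-\bar y^k)$. It follows that $v^\top v^k\to0$, which contradicts $v^k\to v$.

*Case (iii),* $(c)\Rightarrow(a)$: As in the proof of Theorem 2.5, statement (c) yields $\kappa,\delta>0$ such that (5) holds with $\theta=1/2$ whenever $\|x-x^*\|<\delta$ and $\|\sigma-\sigma^*\|<\delta$. We may assume that $\Gamma\cap(\sigma^*+\delta\mathbb B)$ is definable.

Condition (5) depends on $H$ only through $H'(x)$. For fixed $x$, Lemma 2.4 therefore applies to the mapping $\xi\mapsto H'(x)\xi-\Gamma$ on the open set $\{(\xi,y)\mid\|H'(x)\xi-y-\sigma^*\|<\delta\}$. Theorem 2.5 (c) then gives, for all $(x,\sigma)$ as above,

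$$\forall v\in N_\Gamma(\sigma)\ \ \exists v'\in N_\Gamma(\sigma):\quad H'(x)^\top v'=H'(x)^\top v,\quad\|v'\|\le\kappa\|H'(x)^\top v\|.\tag{7}$$

We finish with a penalty argument, as used for constant rank conditions in [6,21]. Let $(\bar x,\bar y)\in G$ be near $(x^*,0)$, and let $x$ be close to $\bar x$. Let $x^k$ minimize $\|\cdot-x\|^2+k\operatorname{dist}[H(\cdot)-\bar y,\Gamma]^2$. The minimal value is at most $\|\bar x-x\|^2$, so a subsequence converges to some $\hat x\in\Sigma^{-1}(\bar y)$ with $\|\hat x-x\|\le\|\bar x-x\|$.

Stationarity gives $x-x^k\in H'(x^k)^\top N_\Gamma(\sigma^k)$, where $\sigma^k$ is the projection of $H(x^k)-\bar y$ onto $\Gamma$. Using (7) and passing to the limit, we find $v\in N_\Gamma(H(\hat x)-\bar y)$ with $x-\hat x=H'(\hat x)^\top v$ and $\|v\|\le\kappa\|x-\hat x\|$. Convexity of $\Gamma$ implies $v^\top(H(x)-H(\hat x))\le\|v\|\operatorname{dist}[H(x)-\bar y,\Gamma]$. For $x$ close enough to $\bar x$, continuity of $H'$ now yields

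$$\|x-\hat x\|^2=v^\top H'(\hat x)(x-\hat x)\le\|v\|\Big(\operatorname{dist}[H(x)-\bar y,\Gamma]+\frac{\|x-\hat x\|}{2\kappa}\Big).$$

Hence, $\operatorname{subreg}\Sigma(\bar x,\bar y)\le2\kappa$. □

We do not know whether tameness of $\operatorname{gph}H$ can be dropped in case (i) in general.

As a first specialization, consider the system

$$h(x)=0,\qquad g(x)\le0\tag{8}$$

with continuously differentiable $h$ and $g$. Let the gradients $\nabla h_i(x^*)$, $i\in I$, form a basis of $\operatorname{im}h'(x^*)^\top$. RCPLD [6] holds at a solution $x^*$ if $h'(x)$ has constant rank near $x^*$, and the following is true for each set $J$ of active indices. If the gradients $\nabla h_i$ ($i\in I$) and $\nabla g_j$ ($j\in J$) satisfy at $x^*$ a nontrivial linear relation whose coefficients on $J$ are nonnegative, then they are linearly dependent at all points near $x^*$.

Sufficiency of RCPLD for an error bound goes back to [6]. The next result shows that RCPLD is to stable error bounds what the Mangasarian–Fromovitz condition is to metric regularity.

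**Corollary 3.2.** *For a solution $x^*$ of (8), the following statements are equivalent:*

*(a) The system (8) has a stable error bound at $x^*$.*

*(b) Whenever $J$ is a possibly empty set of active indices such that $h'(x^*)^\top\mu+\sum_{j\in J}\lambda_j\nabla g_j(x^*)=0$ for some $\mu$ and some $\lambda_j>0$, the family of all $\nabla h_i(x)$ and all $\nabla g_j(x)$, $j\in J$, has constant rank near $x^*$.*

*(c) RCPLD holds at $x^*$.*

**Proof.** Statement (b) is Theorem 3.1 (d), so $(a)\Leftrightarrow(b)$.

$(b)\Rightarrow(c)$: The choice $J=\varnothing$ gives the constant rank of $h'$. Given a relation as in RCPLD, let $J'\subset J$ collect the indices with positive coefficients. By (b), the family belonging to $J'$ has rank less than $|I|+|J'|$ near $x^*$. This gives the required dependence.

$(c)\Rightarrow(a)$: We verify Theorem 3.1 (c). Passing to subsequences, we may assume that all $\sigma^k$ have the same active set $J$. Then, $W(x^k,\sigma^k)$ is the space of linear relations among all $\nabla h_i(x^k)$ and $\nabla g_j(x^k)$, $j\in J$.

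Let $C$ be the pointed polyhedral cone of relations $(\mu,\lambda)$ at $x^*$ with $\mu$ supported in $I$ and $\lambda\ge0$ supported in $J$. The limit $v$ is the sum of a relation among the $\nabla h_i(x^*)$ alone and of generators of extreme rays of $C$. The distance of the first summand to $W(x^k,\sigma^k)$ tends to zero, since $h'$ has constant rank.

A generator whose $\lambda$-part has support $J'$ spans the space of all relations at $x^*$ among the gradients indexed by $I$ and $J'$. By RCPLD, these gradients satisfy a relation of norm one at $x^k$. Every accumulation point of such relations is a multiple of the generator. So its distance to $W(x^k,\sigma^k)$ tends to zero as well. □

Next, let $\Gamma$ be the cone of positive semidefinite matrices, in the space of symmetric matrices with the trace inner product. Sufficient conditions of constant rank type for this case are given in [21]. For a matrix $U$ with $j\ge1$ orthonormal columns, consider the linear mapping

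$$\mathcal L(x,U):M\mapsto H'(x)^\top(UMU^\top)$$

on the symmetric $j\times j$ matrices, where $H'(x)^\top$ is the adjoint.

**Corollary 3.3.** *In this setting, (6) has a stable error bound at $x^*$ if and only if the following holds. For each $U$ with $H(x^*)U=0$ such that $\ker\mathcal L(x^*,U)$ contains a positive definite matrix, the rank of $\mathcal L$ is constant near $(x^*,U)$.*

**Proof.** We show that the condition is equivalent to Theorem 3.1 (c). Assume the latter, let $U$ be as stated, and let $(x^k,U_k)\to(x^*,U)$. Choose orthogonal matrices $Q_k\to I$ with $Q_kU=U_k$, and put

$$\sigma^k:=Q_k\big(\sigma^*+k^{-1}(I-UU^\top)\big)Q_k^\top.$$

Then, $\sigma^k\to\sigma^*$, and $N_\Gamma(\sigma^k)=\{-U_kMU_k^\top\mid M\succeq0\}$. Hence, $\operatorname{dist}[M,\ker\mathcal L(x^k,U_k)]\to0$ for each positive definite $M\in\ker\mathcal L(x^*,U)$. Such matrices span this kernel, so the rank is locally constant.

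Conversely, take sequences as in Theorem 3.1 (c), where $v$ has rank $j\ge1$. Let $U_k$ consist of orthonormal eigenvectors for the $j$ largest eigenvalues of $-v^k$. For large $k$, we have $\sigma^kU_k=0$. Along any subsequence with $U_k\to U$, we get $\sigma^*U=0$ and $v=-UMU^\top$ with a positive definite $M\in\ker\mathcal L(x^*,U)$. Constant rank provides $M_k\in\ker\mathcal L(x^k,U_k)$ with $M_k\to M$. The matrices $-U_kM_kU_k^\top$ belong to $W(x^k,\sigma^k)$ and tend to $v$. □

Finally, recall that closed sets $A,B\subset\mathbb R^n$ are subtransversal at a common point with constant $c$ if $\operatorname{dist}[u,A\cap B]\le c(\operatorname{dist}[u,A]+\operatorname{dist}[u,B])$ holds for all $u$ near this point. For tame sets, the next result contains both sufficient conditions in [1, Proposition 2.2].

**Theorem 3.4.** *Let $A,B\subset\mathbb R^n$ be closed, and tame near $u^*\in A\cap B$. Then, the following statements are equivalent:*

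*(a) For all small $r,s\in\mathbb R^n$, the sets $A+r$ and $B+s$ are subtransversal at all their common points near $u^*$, with a common constant.*

*(b) For all $a\in A$ and $b\in B$ near $u^*$, the cones $T_A(a)$ and $T_B(b)$ are subtransversal at $0$, with a common constant.*

*(c) If $a^k\in A$ and $b^k\in B$ tend to $u^*$, and regular normals to $A$ at $a^k$ and to $B$ at $b^k$ tend to $-v$ and $v$, respectively, then*
$$\operatorname{dist}[v,\operatorname{span}N_A(a^k)\cap\operatorname{span}N_B(b^k)]\to0.$$

*Under these conditions, alternating projections onto $A$ and $B$, started sufficiently close to $u^*$, converge R-linearly to a point of $A\cap B$.*

**Proof.** Apply Theorem 3.1 (i) with $H(u):=(u,u)$ and $\Gamma:=A\times B$. The normal cones to $\Gamma$ are the products of those to $A$ and $B$. The same is true for tangent cones, because the definable function $t\mapsto\operatorname{dist}[a+td,A]/t$ has a limit as $t\searrow0$. This gives the equivalences.

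By [22, Theorem 6.1], the last assertion follows from intrinsic transversality. This property means that, with $e:=(a-b)/\|a-b\|$, the quantity

$$\max\{\operatorname{dist}[-e,N_A(a)],\operatorname{dist}[e,N_B(b)]\}$$

is bounded away from zero for $a\in A\setminus B$ and $b\in B\setminus A$ near $u^*$. Suppose that it tends to zero along $a^k,b^k\to u^*$, with $e^k\to v$. After moving $a^k$ and $b^k$ within their sets by $o(\|a^k-b^k\|)$, we can take the normals to be regular. By (c), there are $w^k\to v$ in $\operatorname{span}N_A(a^k)\cap\operatorname{span}N_B(b^k)$.

Consider $x^k:=(a^k+b^k)/2$ and $y^k:=H(x^k)-(a^k,b^k)$. Then, $y^k\to0$ and $y^k/\|y^k\|\to(-v,v)/\sqrt2$. At the same time, $(-w^k,w^k)$ belongs to the subspace $W$ at the point $(x^k,y^k)\in G$. This contradicts Lemma 2.2, applied to the part of $G$ in a small open ball around $(u^*,0)$. □

For convex sets, the known characterizations of subtransversality [11,12] include an intersection rule for the normal or tangent cones to $A\cap B$. No such rule appears in (b) or (c), since $a$ and $b$ are allowed to differ.

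## 4. Some Applications

### 4.1. *Complementarity Systems over Convex Cones*

Let $\mathcal K\subset\mathbb R^m$ be a closed convex cone, and let $\alpha,\beta:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. The system

$$\alpha(x)\in\mathcal K,\qquad\beta(x)\in\mathcal K^\circ,\qquad\alpha(x)^\top\beta(x)=0\tag{9}$$

is (6) with $H:=(\alpha,\beta)$ and $\Gamma:=\Phi^{-1}(0)$. Here, $\Phi(a,b):=a-P_{\mathcal K}(a+b)$ is the natural residual, and $P_{\mathcal K}$ is the projection onto $\mathcal K$. The normal qualification condition used in [1] reads

$$N_\Gamma(H(x^*))\cap\ker H'(x^*)^\top=\{0\}.\tag{10}$$

If $\mathcal K$ is definable, then $P_{\mathcal K}$ is definable and Lipschitzian, and hence directionally differentiable. We then put

$$\ell_{x,s}(d):=\alpha'(x)d-P_{\mathcal K}'\big(s;(\alpha'(x)+\beta'(x))d\big).$$

**Theorem 4.1.** *Let $x^*$ solve (9), let $\mathcal K$ be definable, and let $\operatorname{gph}H$ be tame near $(x^*,H(x^*))$. For instance, $\mathcal K$ can be semialgebraic and $\alpha,\beta$ real analytic. Then, the following statements are equivalent:*

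*(a) There is $c>0$ such that, for each small $r\in\mathbb R^{2m}$, the mapping $F_r:=\Phi(H(\cdot)-r)$ satisfies $\operatorname{dist}[x,F_r^{-1}(0)]\le c\|F_r(x)\|$ in a neighborhood of each of its zeros near $x^*$.*

*(b) There is $c>0$ such that, for all $(x,s)$ near $(x^*,\alpha(x^*)+\beta(x^*))$,*
$$\operatorname{dist}[d,\ell_{x,s}^{-1}(0)]\le c\|\ell_{x,s}(d)\|\quad\forall d\in\mathbb R^n.$$

*(c) The persistence condition in Theorem 3.1 (c) holds.*

**Proof.** For a nonexpansive mapping $\pi$ on $\mathbb R^m$, put $\Gamma_\pi:=\{(a,b)\mid a=\pi(a+b)\}$. This set is parametrized by $s\mapsto(\pi(s),s-\pi(s))$, and

$$\tfrac13\|a-\pi(a+b)\|\le\operatorname{dist}[(a,b),\Gamma_\pi]\le\sqrt2\,\|a-\pi(a+b)\|\quad\forall(a,b).$$

We have $\Gamma=\Gamma_\pi$ for $\pi=P_{\mathcal K}$. The tangent cone to $\Gamma$ at the point with parameter $s$ is $\Gamma_\pi$ for $\pi=P'_{\mathcal K}(s;\cdot)$. So the assertion is Theorem 3.1 (i). □

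In particular, (b) and (c) each imply all the error bound properties in [1, Theorem 5.1]. Condition (10) is the special case in which every limit $v$ in the persistence condition is zero.

### 4.2. *Usual Complementarity Systems*

Now let $\mathcal K=\mathbb R^m_-$, so that (9) becomes

$$\alpha(x)\le0,\qquad\beta(x)\ge0,\qquad\alpha(x)^\top\beta(x)=0.\tag{11}$$

For a solution $x^*$, we call a pair of index sets $(J_\alpha,J_\beta)$ *admissible* if

$$J_\alpha\subset\{i\mid\alpha_i(x^*)=0\},\qquad J_\beta\subset\{i\mid\beta_i(x^*)=0\},\qquad J_\alpha\cup J_\beta=\{1,\dots,m\}.$$

**Theorem 4.2.** *Let $\alpha,\beta$ be continuously differentiable. Then, (11) has a stable error bound at a solution $x^*$ if and only if the following holds for each admissible pair. If there are $\mu,\nu$ with*

$$\sum_{i\in J_\alpha}\mu_i\nabla\alpha_i(x^*)+\sum_{i\in J_\beta}\nu_i\nabla\beta_i(x^*)=0,\qquad\mu_i>0>\nu_i\quad\forall i\in J_\alpha\cap J_\beta,\tag{12}$$

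*then the family of $\nabla\alpha_i(x)$, $i\in J_\alpha$, and $\nabla\beta_i(x)$, $i\in J_\beta$, has constant rank near $x^*$.*

**Proof.** The admissible pairs are the patterns of zero components of the points of $\Gamma$ near $H(x^*)$. For the corresponding tangent cone $T$, the space $V_T$ consists of all $(\mu,\nu)$ supported in $(J_\alpha,J_\beta)$. Within this space, $T^\circ$ is given by $\mu_i\ge0\ge\nu_i$ for $i\in J_\alpha\cap J_\beta$. Thus, the stated condition is Theorem 3.1 (d). □

Note that (12) is always solvable if $J_\alpha$ and $J_\beta$ are disjoint. We close by comparing the theorem with the conditions discussed in [1].

**Remark 1.** The condition in Theorem 4.2 evidently holds for affine data, and it follows from (10) by Theorem 3.1. It also follows from piecewise RCPLD, i.e. from RCPLD for each branch

$$\alpha_i(x)=0,\ \ \beta_i(x)\ge0\quad(i\in J),\qquad\quad\beta_i(x)=0,\ \ \alpha_i(x)\le0\quad(i\notin J)$$

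that contains $x^*$. To see this, apply Corollary 3.2 (b) to the branch with $J=J_\alpha$ and to the inequalities indexed by $J_\alpha\cap J_\beta$.

In [1, Remark 3], it is asked whether (10) implies piecewise RCPLD. This is true if $n=m$. Indeed, (10) forces the gradients of the $m$ equations of each branch to be linearly independent, and any larger family in $\mathbb R^m$ is dependent.

In general, the answer is negative. Let $n=2$, $m=1$, $x^*=0$, and

$$\alpha(x):=-x_1,\qquad\beta(x):=x_1-x_2^2.$$

Then, $\ker H'(x^*)^\top=\{(\mu,\nu)\mid\mu=\nu\}$, while $\mu\nu\le0$ holds on $N_\Gamma(0)$. Hence, (10) is satisfied. However, the branch $\alpha(x)=0$, $\beta(x)\ge0$ has the origin as its only solution, and its residual at $(0,t)$ is $t^2$. So this branch has no error bound, and RCPLD fails for it.

If we append the pair $\alpha_2=\beta_2\equiv0$, then (10) fails too. The condition in Theorem 4.2 remains valid, since each family to be tested consists of one nonzero gradient and zero vectors. Thus, this condition can hold when none of the three sufficient conditions does. □
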